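# How Small Can a Graph Frame Be? A Sharp Law for Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame Averaging makes a network permutation invariant by running it on several relabeled copies of the input graph. Its cost is governed by the number $m_\mathcal F$ of distinct copies. We ask how small this number can be when the relabelings are themselves produced by a graph network, one node at a time. For message passing, the best possible worst case over $n$-node graphs is
$$\log_2 m_\mathcal F=(1+o(1))\,n\sqrt{\tfrac12\log_2 n}.$$
Always choosing from a smallest color class attains this value, and no learned rule improves the leading constant. Substructure counts reduce the exponent by at most a constant factor, and Laplacian node features by at most $O(\sqrt{\log\log n})$. At every level of the Weisfeiler–Leman hierarchy we reduce the problem to counting indistinguishable graphs. Finally, polynomial-size networks of any architecture can reach $m_\mathcal F\le 2^{n^{1-\epsilon}}$ only if they can reach $m_\mathcal F=1$.

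## 1 Introduction

A graph has no preferred node order, whereas most neural networks read their input in order. Frame Averaging (FA), due to Puny et al. (2022), reconciles the two. It assigns to each graph $X$ an equivariant set $\mathcal F(X)$ of orderings, and averages a backbone $\phi$ over the relabeled graphs $X^w$:
$$\langle\phi\rangle_\mathcal F(X)=\frac1{|\mathcal F(X)|}\sum_{w\in\mathcal F(X)}\phi(X^w).$$
The number of distinct inputs in this sum is $m_\mathcal F(X)=|\mathcal F(X)|/|\mathrm{Aut}(X)|$. Puny et al. use it to assess both exact and sampled evaluation. Their frame sorts nodes by the diagonals of the Laplacian eigenprojections. They measure $m_\mathcal F$ on graphs with eight nodes, and suggest improving it with substructure counts or higher-order Weisfeiler–Leman (WL) colors.

In the worst case, better features cannot help a frame that only sorts. Every equivariant feature is constant on the $n$-cycle, so there $m_\mathcal F=(n-1)!/2$. A natural remedy is to choose one node, mark it, recompute the features, and repeat. On the cycle this gives $m_\mathcal F=1$. How far does this remedy go on general graphs?

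We show that, up to lower-order terms, its only obstacle is a large collection of small pieces that the network cannot tell apart. Choosing a piece with $a$ nodes costs at most $\log n$ bits, because there are at most $n$ pieces. It also costs at most about $a^2/2$ bits, because isomorphic pieces are interchangeable. The cost per node peaks at $a=\sqrt{2\log n}$.

The table summarizes the results. Logarithms are in base 2.

| Orderings are produced by | Best worst-case $\log m_\mathcal F$ |
|---|---|
| Sorting equivariant node features | $(1-o(1))\,n\log n$ |
| Message passing | $n\sqrt{\frac12\log n}\pm O(n\log\log n)$ |
| Message passing with substructure counts | $\Theta(n\sqrt{\log n})$ |
| The same, with Laplacian features | $\Omega(n\sqrt{\log n/\log\log n})$ and $O(n\sqrt{\log n})$ |
| $k$-WL | $n\Lambda_k(n)\pm O(n\log\log n)$, see Section 2.2 |
| Any polynomial-size selector | Either $0$, or not $O(n^{1-\epsilon})$ for any $\epsilon>0$ |

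## 2 Sequential frames

We first treat all levels of the WL hierarchy together. Section 3 specializes to particular models.

### 2.1 Frames from selectors

Graphs are simple and undirected, with node set $[n]$. A *prefix* is a sequence $w=(v_1,\dots,v_j)$ of distinct nodes, and $(X,w)$ denotes $X$ with $v_i$ marked by $i$. The *type* of $w$ is the isomorphism class of $(X,w)$.

An *ordering* is a prefix of length $n$. Two orderings give the same relabeled graph exactly when they have the same type. Thus $m_\mathcal F(X)$ counts the types in $\mathcal F(X)$. We write $M_\mathcal F(n)$ for its maximum over $n$-node graphs.

**Definition 1.** A *selector* $\sigma$ assigns to every $(X,w)$ with $|w|<n$ a nonempty set of unmarked nodes, equivariantly under relabeling. Its frame consists of all orderings satisfying $v_{j+1}\in\sigma(X,(v_1,\dots,v_j))$ for $0\le j<n$.

Every equivariant frame comes from a selector, so the only restriction will be on how $\sigma$ is computed.

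The *walk* of $\sigma$ picks each next node uniformly from the offered set. It need not be uniform on $\mathcal F(X)$. It is equivariant, however, so the expectation of $\phi(X^w)$ is exactly invariant and involves the same $m_\mathcal F(X)$ inputs.

We number the hierarchy so that 1-WL is color refinement and 2-WL matches the networks of Maron et al. (2019). The stable node colors of $k$-WL on $(X,w)$ partition the nodes into *cells*.

**Definition 2.** A selector, and its frame, have *level $k$* if $\sigma(X,w)$ is always a union of $k$-WL cells. The *smallest-cell selector* offers one smallest unmarked cell, breaking ties by a fixed order on colors.

### 2.2 The size of an optimal frame

Let $N_k(a)$ be the largest number of pairwise non-isomorphic connected $a$-node graphs that $k$-WL cannot tell apart. Define
$$\Lambda_k(n)=\max_{1\le a\le\log n}\frac{\min\{\log n,\ \log N_k(a)\}}{a}.$$
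Appendices A.1 and A.2 prove the following.

**Theorem 1 (Optimal frame size).** *Let $k\ge1$ and let $n$ be sufficiently large.*

1. *The smallest-cell frame of level $k$ satisfies*
$$\log M_\mathcal F(n)\le n\Lambda_k(n)+2n\log(12\log n).$$
2. *There is a connected $n$-node graph $X$ on which every level-$k$ frame satisfies*
$$\log m_\mathcal F(X)\ge n\Lambda_k(n)-5n.$$

We add three remarks. First, one graph defeats all level-$k$ selectors, regardless of their width, depth or training. Second, weights do not help. If the next-node probabilities are constant on cells, the proof shows that every relabeled copy of this graph has probability at most $2^{-n\Lambda_k(n)+5n}$. Third, part 1 remains true when arbitrary equivariant node features are supplied as initial colors.

## 3 Model instances

### 3.1 Message passing

**Selector.** A message passing network that receives $(X,w)$ gives equal outputs to nodes in the same 1-WL cell, so it defines a level-1 selector. Conversely, the smallest-cell rule depends only on the color of a node and the color histogram. For each $n$ it can therefore be expressed by such a network with global readout (Xu et al., 2019; Morris et al., 2019). It can also be computed directly in polynomial time.

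**Frame size.** Evaluating $\Lambda_1$ in Appendix A.3 gives our main result.

**Corollary 1 (The law for message passing).** *The minimum of $\log M_\mathcal F(n)$ over level-1 frames is*
$$n\sqrt{\tfrac12\log n}\ \pm\ O(n\log\log n).$$
*The smallest-cell frame attains it up to the error term.*

### 3.2 Message passing, structural and spectral features

**Selector.** We now start color refinement from node features of two kinds. The *substructure counts* of a node are the numbers of induced subgraphs rooted at it, for every rooted pattern with at most $\ell$ nodes, where $\ell$ is fixed (cf. Bouritsas et al., 2020). The *Laplacian features* of $v$ are the entries $(\Pi_\lambda)_{vv}$, where $\Pi_\lambda$ ranges over the Laplacian eigenprojections. These are the features sorted by Puny et al.

**Frame size.** On every graph, the smallest-cell frame is no larger than the sorting frame with the same features. Indeed, each step offers nodes from just one feature class. By induction there are at most $\prod_C|C|!$ orderings, where $C$ ranges over these classes. The worst case, however, barely benefits from the features.

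**Theorem 2 (Limits of node features).**

1. *With substructure counts, every level-1 frame has $\log M_\mathcal F(n)=\Omega(n\sqrt{\log n})$.*
2. *With both substructure counts and Laplacian features, every level-1 frame has*
$$\log M_\mathcal F(n)=\Omega\big(n\sqrt{\log n/\log\log n}\big).$$

The proof, in Appendix A.4, constructs $2^{\Omega(a^2/\log a)}$ non-isomorphic graphs on $a$ nodes that agree in all these features.

### 3.3 Higher-order networks

For $k\ge2$, Theorem 1 turns frame design into an enumeration problem. The next statement is proved in Appendix A.3.

**Corollary 2.**

1. *Some level-$k$ frame has $\log M_\mathcal F(n)=o(n\sqrt{\log n})$ if and only if $\log N_k(a)=o(a^2)$. For $k=2$, this would imply that there are $2^{o(h^2)}$ Hadamard matrices of order $h$.*
2. *Every level-2 frame has $\log M_\mathcal F(n)=\Omega(n\log\log n)$.*

For comparison, the best upper bound we know on the number of Hadamard matrices is $2^{(1-c)h^2/2}$, for a constant $c>0$ (Ferber et al., 2022).

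### 3.4 Arbitrary networks

Finally, we allow any selector computed by polynomial-size Boolean circuits. This includes networks with polynomially many finite-precision operations. A *canonical form* maps each graph to an isomorphic graph that depends only on its isomorphism class. Appendix A.5 proves the following.

**Theorem 3 (All or nothing).** *The following are equivalent.*

1. *Some polynomial-size selector has $\log M_\mathcal F(n)=O(n^{1-\epsilon})$ for some $\epsilon>0$.*
2. *Some polynomial-size selector has $M_\mathcal F(n)=1$.*
3. *Graphs have a canonical form computable by polynomial-size circuits.*

*If the selector in (1) runs in polynomial time, then graph isomorphism is in $\mathsf{RP}$.*

The proof uses access to the set of possible next nodes. It does not apply to a sampler that only returns complete orderings.

## 4 Previous works

**Frames and canonicalization.** Lin et al. (2024) and Ma et al. (2024) relate minimal frames to canonical forms. For graphs, these can be computed in quasipolynomial time (Babai, 2019). Dym et al. (2024) bound the size of frames that preserve continuity. Our inputs are discrete, and the obstruction is the power of the selector. Dupty et al. (2022) learn to mark nodes sequentially, and Pellizzoni et al. (2024) study the sample complexity of marking schemes.

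**Individualization and refinement.** Marking a node and refining is the basis of practical isomorphism solvers, and the smallest-cell rule is a standard heuristic there (see McKay & Piperno, 2014). Our $m_\mathcal F$ counts inequivalent leaves of the resulting search tree. Anders et al. (2021) characterize the possible shapes of these trees.

The closest results are those of Goldberg (1983) and Neuen & Schweitzer (2018). Goldberg obtains running time $2^{O(n)}$ by recursing separately on pieces called sections. Our pieces are of the same kind, but a selector cannot first solve them and then compare the answers. Neuen and Schweitzer prove a $2^{\Omega(n)}$ lower bound at every WL level. Their bound also allows pruning by node invariants, which we do not consider. For frames, our bounds are superexponential at levels 1 and 2, and sharp at level 1. Repeated indistinguishable gadgets are also used to force many prefix types in Section 15 of arXiv:2612.21673.

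**Techniques.** Complementing dense pairs of cells is standard (e.g., Kiefer et al., 2015). Theorem 2 uses the spectral splitting of 2-lifts (Bilu & Linial, 2006) and the pigeonhole argument behind Siegel's lemma. Theorem 3 uses the familiar direct-sum device of hiding one instance among many. Allender et al. (2018) use the entropy of many relabeled copies for a different reduction from graph isomorphism.

## 5 Conclusions

We determined the worst-case size of the best graph frame that message passing can generate, including the leading constant in the exponent. We also showed that structural and spectral node features change it very little. These results are asymptotic. The error term in Corollary 1 is significant at practical sizes, and we make no empirical claims.

Three questions remain. How fast does $N_2(a)$ grow? Do Laplacian features really save a factor $\sqrt{\log\log n}$? Does Theorem 3 extend to arbitrary efficient samplers?

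## A Proofs

We use the following standard facts (Cai et al., 1992; Hella, 1996).

- The cell partition is *equitable*: nodes of one cell have equally many neighbors in any given cell. Further marks refine the partition.
- For $k=1$, it is the coarsest equitable partition that respects the marks and initial colors.
- Two graphs are $k$-WL equivalent exactly when Duplicator wins the bijective $(k+1)$-pebble game on them. Two nodes of a graph share a cell exactly when she wins on two copies of it with these nodes pebbled.

### A.1 Proof of Theorem 1, upper bound

Fix $(X,w)$ and its cell partition $P$. For cells $C,C'$, possibly equal, complement the edges between them if the nodes of $C$ have more than $|C'|/2$ neighbors in $C'$. By equitability this condition is symmetric. Call the resulting graph $H$.

In $H$, each node has at most $|C|/2$ neighbors in each cell $C$. A cell-preserving permutation is an automorphism of $H$ exactly when it is one of $X$. A refinement of $P$ is equitable for $H$ exactly when it is equitable for $X$.

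**Lemma 1.** *Let $y,y'$ share a cell, and let $K,K'$ be their components in $H$.*

1. *$K$ and $K'$ meet the same cells. If $|K|=|K'|$, then $H[K]$ and $H[K']$ are $k$-WL equivalent.*
2. *Marking further nodes outside $K\cup K'$ does not separate $y$ from $y'$.*

*Proof.* By equitability, any path from $y$ in $H$ can be copied from $y'$ as a walk through the same cells. Hence $K$ and $K'$ meet the same cells.

Let $k=1$, and let $d(C,C')$ be the $H$-degree from $C$ into $C'$. Counting edges gives
$$|K\cap C|\,d(C,C')=|K\cap C'|\,d(C',C).$$
By connectivity, these equations and $|K|$ determine all the sizes $|K\cap C|$. So components of equal size have equitable partitions with identical parameters, which proves (1). For (2), turn every node of a newly marked component into a singleton. The resulting refinement of $P$ is equitable, respects the marks, and keeps $y,y'$ together.

Let $k\ge2$. Duplicator's winning positions respect cells, so her strategy from $(y,y')$ also wins on $H$ colored by $P$. With three pebbles, Spoiler can check whether two pebbled nodes lie in one component. Her strategy therefore restricts to a winning strategy on the colored graphs $H[K]$ and $H[K']$, which proves (1). For (2), she plays this strategy from $K$ to $K'$, a winning strategy from $K'$ to $K$ if they differ, and the identity elsewhere. This respects cells and the new marks, so it also wins on the marked graph $X$. ∎

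Put $s=3\log n$. Call a prefix a *checkpoint* if all its unmarked cells have more than $s$ nodes. A complete ordering is a checkpoint. Cutting an ordering of the smallest-cell frame at its checkpoints gives an initial segment, possibly empty, followed by *runs*. The selector offers at most $s$ nodes at every step except the first step of a run.

We distinguish three kinds of runs $R$.

- $R$ is *long* if $|R|>\log n$.
- $R$ is *splitting* if it is not long and, for some unmarked cell $C$ at its start, $C\setminus R$ meets at least two cells at its end.
- Otherwise $R$ is *quiet*.

**Few runs are long or splitting.** There are at most $n/\log n$ long runs. Form a forest on the unmarked cells at successive checkpoints, joining each cell to the one containing it at the previous checkpoint. Its leaves are disjoint sets of more than $s$ nodes. It therefore has at most $n/s$ leaves and at most $n/s$ branching vertices. Each splitting run supplies a different branching vertex. In total, at most $2n/\log n$ runs are not quiet.

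**A quiet run is a component.** Let a quiet run $R$ start at the checkpoint $w$, and define $H$ from $(X,w)$. Let $K$ be the component of its first node.

Suppose that $u\in R$ has an $H$-neighbor $y\notin R$. Marked nodes are isolated in $H$, so $y$ lies in an unmarked cell $C$. At least $|C|/2>|R|$ nodes of $C$ are not $H$-neighbors of $u$. Choose such a node $y'\notin R$. In $X$, the node $u$ is adjacent to exactly one of $y,y'$, so marking $u$ separates them. This contradicts quietness. Hence $K\subseteq R$.

For every unmarked cell $C$, the set $C\setminus R$ is a cell at the next checkpoint, so it has more than $s$ nodes. As long as the run has marked only nodes of $K$, Lemma 1(2) keeps $C\setminus K\supseteq C\setminus R$ inside a single cell. That cell is too large to be offered during the run. Hence $R=K$.

**Quiet runs have few types.** Fix the checkpoint $w$ and a length $a$. Describe a quiet run by the graph $H[K]$, labeled in order of selection, together with the cell of each node.

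All these runs start in the same cell. By Lemma 1(1), their components meet the same set of at most $a$ cells, and form at most $\min\{n,N_k(a)\}$ isomorphism classes. The number of descriptions is thus at most
$$\min\{n,N_k(a)\}\;a!\;a^a\le 2^{a\Lambda_k(n)}s^{2a}.$$

If two runs have the same description, matching them in order gives a cell-preserving isomorphism $H[K]\to H[K']$. Extend it by its inverse on $K'$ if $K'\ne K$, and by the identity elsewhere. This is an automorphism of $(X,w)$. So the two extended prefixes have the same type.

**Counting.** There are at most $4^n$ ways to specify where the runs start and what kinds they have. Fix one that occurs. By equivariance, the types reachable in the next run depend only on the current type. We may therefore multiply the bounds for the segments.

An initial segment of length $a$ has at most $s^a$ choices, and a non-quiet run of length $a$ has at most $ns^a$. Altogether,
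$$m_\mathcal F(X)\le4^n\,n^{2n/\log n}\,s^{2n}\,2^{n\Lambda_k(n)}=(12\log n)^{2n}\,2^{n\Lambda_k(n)}.$$
Initial colors change nothing in this argument. ∎

### A.2 Proof of Theorem 1, lower bound

Let $2\le a\le n/4$ and $t=\lfloor(n-1)/a\rfloor$. Take $q\le t$ pairwise non-isomorphic connected $a$-node graphs. Their *assembly* $X$ is built as follows. Take $t$ disjoint *pieces*, using the $q$ graphs as equally often as possible. Add isolated nodes to reach $n-1$ nodes. Then add an apex adjacent to all other nodes. A piece is *untouched* if it contains no mark.

**Lemma 2.** *Suppose that, for every prefix, each cell contains equally many nodes from each untouched piece. If the next-node probabilities are constant on cells, then each type of ordering has probability at most $(6/q)^t$. In particular, every selector offering unions of cells has $m_\mathcal F(X)\ge(q/6)^t$.*

*Proof.* At each step all untouched pieces are equally likely to be entered. The order of first visits is therefore uniform. Every automorphism fixes the apex and permutes the pieces. So the type of an ordering determines the sequence of isomorphism classes visited.

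If the classes have multiplicities $t_1,\dots,t_q\le2t/q$, each such sequence has probability
$$\frac{\prod_i t_i!}{t!}\le\frac{(2t/q)^t}{(t/e)^t}\le(6/q)^t.$$
The last claim follows by applying this to the walk. ∎

If $\Lambda_k(n)=0$ there is nothing to prove. Otherwise choose $a\ge2$ attaining $\Lambda_k(n)$, and assemble $q=\min\{t,N_k(a)\}$ graphs that are $k$-WL equivalent.

Given untouched pieces $R,R'$, Duplicator plays winning strategies from $R$ to $R'$ and from $R'$ to $R$, and the identity elsewhere. This wins on two copies of $(X,w)$. Her first bijection maps $R$ onto $R'$ and preserves cells, so Lemma 2 applies.

Since $t\ge n/a-1\ge n/(2a)$, we have $\log q\ge a\Lambda_k(n)-\log(2a)$. Consequently,
$$t\log(q/6)\ge n\Lambda_k(n)-\log n-\frac na\log(12a)\ge n\Lambda_k(n)-5n.\qquad∎$$

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Since $\log N_1(a)\le a^2/2$,
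$$\Lambda_1(n)\le\max_a\min\{(\log n)/a,\ a/2\}\le\sqrt{\tfrac12\log n}.$$

For $a$ divisible by 4, the number of labeled $a/2$-regular graphs on $a$ nodes is $2^{a^2/2-O(a\log a)}$ (McKay & Wormald, 1990). They are connected and 1-WL equivalent. Dividing by $a!$ gives $\log N_1(a)\ge a^2/2-O(a\log a)$. Taking $a=\sqrt{2\log n}+O(1)$ yields
$$\Lambda_1(n)\ge\sqrt{\tfrac12\log n}-O(\log\log n).$$
Now apply Theorem 1. ∎

*Proof of Corollary 2.* If $\log N_k(a)\le\delta a^2$ for all large $a$, then $\Lambda_k(n)\le\sqrt{\delta\log n}$ for all large $n$. Conversely, suppose $\log N_k(a)\ge\delta a^2$ for infinitely many $a$. Taking $n=\lceil2^{\delta a^2}\rceil$ gives $\Lambda_k(n)\ge\delta a=\Omega(\sqrt{\log n})$ infinitely often. Theorem 1 now gives the equivalence.

Distance-regular graphs with the same intersection array are 2-WL equivalent. A Hadamard matrix of order $h$ is determined by its labeled Hadamard graph. This is a connected distance-regular graph on $4h$ nodes whose array depends only on $h$. So there are at most $(4h)!\,N_2(4h)$ such matrices, which completes (1).

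For (2), there are at least $(h/e^2)^{h^2}$ Latin squares of order $h$ (van Lint & Wilson, 2001, Chapter 17). Their graphs are connected and strongly regular on $h^2$ nodes, with equal parameters. For $h\ge5$, the $h$-cliques are exactly the rows, columns and symbol classes. Hence at most $6(h!)^3$ squares give isomorphic graphs, and
$$\log N_2(h^2)\ge h^2(\log h-O(1)).$$
Taking $h=\lfloor(\log n)^{1/4}\rfloor$ gives $\Lambda_2(n)\ge\frac14\log\log n-O(1)$. Apply Theorem 1(2). ∎

### A.4 Proof of Theorem 2

**Lemma 3.** *Let $b$ be large and $r=\lfloor b/(8\log(b+1))\rfloor$. There are $2^{\Omega(b^2/\log b)}$ matrices in $\{0,\pm1\}^{r\times b}$ that have pairwise orthogonal rows and a common support.*

*Proof.* Draw each row independently as $\xi-\xi'$, where $\xi,\xi'$ are independent and uniform in $\{0,1\}^b$. Condition on the matrix $B'$ of the first $j$ rows. The vector $B'\xi$ takes at most $(b+1)^j$ values. By Cauchy–Schwarz,
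$$\Pr[B'\xi=B'\xi']\ge(b+1)^{-j}.$$
Thus all rows are orthogonal with probability at least $(b+1)^{-r^2/2}\ge2^{-rb/16}$.

By Hoeffding's inequality, the support has fewer than $rb/4$ entries with probability at most $e^{-rb/8}$. Hence some support with at least $rb/4$ entries gives conditional probability of orthogonality at least $2^{-rb/16-1}$. Given the support, the signs are uniform. This yields at least $2^{3rb/16-1}$ matrices. ∎

For part 1, let $\mathcal B$ consist of all $b\times b$ sign matrices, and put $r=b$. For part 2, let $\mathcal B$ be the family from Lemma 3.

**The pieces.** For $B\in\mathcal B$ we define a graph $R_B$. It has a pair of nodes $(u,\pm)$ for each row $u$, a pair $(c,\pm)$ for each column $c$, and hubs $z_0,\dots,z_r$. Its edges are as follows.

- If $B_{uc}\ne0$, join $(u,x)$ to $(c,B_{uc}x)$ for both signs $x$.
- If column $c$ has $d$ nonzero entries, join both nodes $(c,\pm)$ to $z_1,\dots,z_{r-d}$.
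- Join $z_0$ to all other nodes.

This graph is connected and has $a\le6b$ nodes. Every column node has degree $r+1$. The pairs and the single hubs form an equitable partition whose parameters depend only on the support. Swapping the two nodes in every pair is an automorphism.

The table of substructure counts of $R_B$ takes $2^{O(b\log b)}$ values, and each isomorphism class contains at most $a!$ of the graphs $R_B$. We can therefore retain $|\mathcal B|\,2^{-O(b\log b)}$ non-isomorphic graphs with identical tables.

This number is at least $n$ for a suitable $b=\Theta(\sqrt{\log n})$ in part 1, and a suitable $b=\Theta(\sqrt{\log n\log\log n})$ in part 2. Let $X$ be an assembly of $q=t$ retained graphs. A *class* is the union, over all pieces, of the copies of one pair or one hub. We show that the features of $X$ are constant on classes.

**Substructure counts.** An induced subgraph rooted in a piece is determined up to isomorphism by its rooted part in that piece, its unrooted parts in the other pieces, and the added nodes it contains. The pieces have identical rooted counts, and hence identical unrooted counts. So the counts in $X$ are constant on classes.

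**Laplacian features, for part 2.** The Laplacian of $X$ commutes with the swap of all pairs. Each eigenprojection is therefore the sum of a part on the even vectors and a part on the odd vectors.

On even vectors the Laplacian does not depend on the signs. It is the same as if all pieces were identical, in which case they could be permuted. So the diagonals of the even parts are constant on classes.

On odd vectors, use the basis $(e_{(v,+)}-e_{(v,-)})/\sqrt2$. The Laplacian has one block for each piece:
$$L_B=\begin{pmatrix}\Delta&-B\\-B^T&\delta I\end{pmatrix},\qquad\delta=r+2.$$
Here $\Delta$ is diagonal and depends only on the support. By orthogonality, the same is true of $BB^T$, and hence of the Schur complement
$$T(\zeta)=\Delta-\zeta I-\frac{BB^T}{\delta-\zeta}.$$
The diagonal entries of $(L_B-\zeta I)^{-1}$ at row $u$ and at column $c$ are, respectively,
$$\frac1{T_{uu}(\zeta)}\qquad\text{and}\qquad\frac1{\delta-\zeta}+\frac1{(\delta-\zeta)^2}\sum_u\frac{B_{uc}^2}{T_{uu}(\zeta)}.$$
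Both depend only on the support. Taking residues shows that the diagonals of the odd parts are also constant on classes.

**Conclusion.** Given a prefix, restrict the classes to the untouched pieces and make all other nodes singletons. This partition is equitable and respects features and marks. It therefore refines the cell partition, so Lemma 2 applies. We obtain
$$\log m_\mathcal F(X)\ge t\log(t/6)=\Omega\big((n\log n)/b\big),$$
which proves both parts. ∎

### A.5 Proof of Theorem 3

Clearly (2) implies (1). We will use the standard polynomial-time reduction of marked graph isomorphism to graph isomorphism.

Assume (3), and let $X^*$ be the canonical form of $X$. At a prefix $w$ of length $j$, offer all $v$ with $(X,wv)\cong(X^*,(1,\dots,j+1))$. If there are none, offer all unmarked nodes. Every ordering in this frame produces $X^*$, so (2) holds.

Now assume (1). By taking complements, it suffices to treat connected graphs, say on $a$ nodes. Choose $t=\mathrm{poly}(a)$ such that $n=ta$ satisfies $a\ln M_\mathcal F(n)\le t/2$.

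**Most components involve no real choice.** Let $Y$ be any disjoint union of $t$ connected $a$-node graphs, placed on consecutive blocks of labels. Run the walk on $Y$.

At step $j$, let $\sigma_j$ be the offered set and $R$ the component of the chosen node. Let $O$ be the orbit of this node under the automorphisms fixing the previous marks. By equivariance, $O\subseteq\sigma_j$. Put
$$q_j=\frac{|O|}{|\sigma_j|},\qquad p_j=\frac{|O\cap R|}{|\sigma_j\cap R|}.$$
These automorphisms permute the components meeting $O$ transitively, so $q_j\le p_j$. The probability of the final type is $\prod_jq_j$. Its entropy is at most $\ln M_\mathcal F(n)$, and therefore
$$\mathbb E\sum_j\ln(1/p_j)\le\ln M_\mathcal F(n).$$

Call a component *clean* if $p_j=1$ at all its steps. Equivalently, whenever a node is chosen in it, the nodes offered there form one orbit of the marked component. A component that is not clean has a step with $p_j\le1-1/a$, and contributes at least $1/a$ to the sum. By the choice of $t$, a uniformly random component is clean with probability at least $1/2$.

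**Clean runs are reproducible.** A *context* $\kappa$ consists of a block index $i$, graphs for all other blocks, and integers $\theta_1,\dots,\theta_n\in\{0,\dots,n!-1\}$.

Given a graph $R$, place it in block $i$. At step $j$, choose the element of $\sigma_j$ with rank $\theta_j\bmod|\sigma_j|$ in label order, counting from zero. Let $A_\kappa(R)$ be $R$ relabeled in the order of selection. Independent uniform $\theta_j$ reproduce the walk.

We claim that if $R$ is clean for $\kappa$ and $R'\cong R$, then $R'$ is clean and $A_\kappa(R')=A_\kappa(R)$. Inductively, the two marked graphs admit an isomorphism that is the identity outside block $i$. The offered sets then agree outside the block and have equal sizes inside it. Since the block is an interval of labels, either both runs choose the same outside node, or both choose inside the block. In the second case the nodes offered there form one orbit, so an automorphism of the block corrects the isomorphism. This proves the claim.

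**Testing isomorphism.** Given $R$ and $R'$, fill the other blocks with $R$, and choose $i$ and the $\theta_j$ at random. Accept if $A_\kappa(R)=A_\kappa(R')$. Non-isomorphic graphs are never accepted, and isomorphic graphs are accepted with probability at least $1/2$. For a polynomial-time selector, this places graph isomorphism in $\mathsf{RP}$.

For a circuit selector, amplifying and fixing the random bits (Adleman, 1978) gives polynomial-size isomorphism circuits. These also let us test whether a run is clean.

**A canonical form.** Let $U$ be any nonempty set of connected $a$-node graphs. Fill all blocks independently and uniformly from $U$, and choose $i$ and the $\theta_j$ at random. The graph in block $i$ is independent of its context, and is clean with probability at least $1/2$. So some fixed context makes at least half of $U$ clean.

Start with all connected $a$-node graphs, and repeat this step on those not yet covered. After at most $a^2$ contexts, every graph is clean for one of them. Hardwire these contexts, and output $A_\kappa(R)$ for the first $\kappa$ for which $R$ is clean. By the claim, both this $\kappa$ and the output depend only on the isomorphism class of $R$. This proves (3). ∎
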